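# Disjunctive Existential Rule Languages with Finite Chase: Expressiveness without Order

Claude

*Autonomous unpublished manuscript*

## Abstract

Existential rules with finite Skolem chase are no more expressive than weakly acyclic rules. In this work, we determine what happens when rule heads may be (possibly empty) disjunctions. On unordered databases, and without negation or equality, such rules with finite Skolem chase define exactly the computable mappings from databases to finite sets of finite models that are monotone under homomorphisms. Our main theorem is quantitative. Suppose such a mapping is generated in nondeterministic time $T$, and let $\delta$ be computable, nondecreasing and unbounded. Then the rules can be chosen so that the chase branches of size at most $n^{\delta(n)}T(n)^{O(1)}$ determine all query answers, although other branches may be larger. Up to a polynomial, the size of the branches needed thus coincides with nondeterministic time for all constructible bounds above some such $n^{\delta(n)}$. We then prove that this threshold is exact for the Skolem chase. We characterize the consistency problems for which branches of polynomial size suffice, and give one in PTIME for which they do not.

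## Introduction

Queries under existential rules are usually answered by the chase, which extends a database to a universal model. When the rules contain disjunctions, the chase branches and produces a set of models (Deutsch, Nash, and Remmel 2008; Alviano et al. 2012). In both cases it may fail to terminate. It is therefore important to know which ontologies can be written so that the chase is finite, and how large the resulting models have to be.

Without disjunction, the answer is known for the Skolem chase. If this chase is finite on all databases, then its terms have bounded height and its size is polynomial (Marnette 2009). Zhang, Zhang, and You (2015) viewed an ontology as a mapping from databases to universal models, and proved that every ontology with finite Skolem chase is equivalent to a weakly acyclic one. They also proved that weakly acyclic rules define all PTIME-computable mappings, provided that databases are ordered and database atoms may be negated. Without these additions, even some homomorphism-closed PTIME queries are out of reach (Dawar and Kreutzer 2008; Rudolph and Thomazo 2016). Zhang, Zhang, and You closed their paper by asking for a corresponding theory of disjunctive rules.

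Later work has followed two lines. The first gives sufficient conditions for the disjunctive chase to terminate (Carral, Dragoste, and Krötzsch 2017; Gerlach and Carral 2023). The second studies expressiveness. Unrestricted rules, with or without disjunction, have been characterized by recursive enumerability and closure properties (Rudolph and Thomazo 2015; Zhang, Zhang, and You 2016; Zhang and Jiang 2022). The terminating standard chase goes far beyond weak acyclicity (Krötzsch, Marx, and Rudolph 2019; Hanisch and Krötzsch 2024). Closest to our work, Bourgaux et al. (2021) showed that it captures the decidable homomorphism-closed Boolean queries.

These characterizations do not match the size of models to the complexity of an ontology in the subexponential range. A disjunctive rule can guess a linear order, but it cannot force each constant to have an immediate successor. Bourgaux et al. get around this by building exponentially many subsequences of the guessed order. Is an exponential cost inherent in the absence of order and negation? If not, can the cost be avoided altogether?

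In this paper, we answer both questions for the disjunctive Skolem chase. We call an ontology *$s$-truncatable* if, on databases with $n$ constants, the branches with at most $s(n)$ facts subsume all other branches on the query schema. Our contributions are as follows:

1. Disjunctive ontologies with finite chase define exactly the computable mappings that are monotone under homomorphisms. In particular, they do not collapse to weak acyclicity.

2. Every monotone mapping generated in nondeterministic time $T$ is defined by an $n^{\delta(n)}T(n)^{O(1)}$-truncatable ontology with finite chase. Here $\delta$ is any computable, nondecreasing and unbounded function, such as the inverse Ackermann function. For constructible $T(n)\ge n^{\delta(n)}$, this captures nondeterministic time $T^{O(1)}$ on monotone mappings, without order or negation.

3. The function $\delta$ cannot be replaced by a constant. A class of databases is the consistency problem of a polynomially truncatable ontology iff it is in NP and is defined by a computable conjunction of disjunctive Datalog programs of bounded width. Some consistency problem in PTIME fails this condition.

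As in (Zhang, Zhang, and You 2015), inputs range over a designated database schema and auxiliary symbols are allowed. The lower bound in the third item is specific to the Skolem chase.

After the preliminaries, we define the truncatable classes and bound their complexity. We then study their expressiveness, first above the polynomial level and then at that level. Detailed proofs are given in the appendix.

## Preliminaries

**Databases and Queries.** A *database* $D$ is a finite set of facts built from constants, and $\mathrm{dom}(D)$ is the set of its constants. Symbols of database schemas have positive arity. A *general instance* may also contain nulls and may be infinite. For general instances $X$ and $Y$, we write $X\to Y$ if some function that fixes all constants maps $X$ into $Y$. A *database map* from $D$ to $D'$ is a function $h:\mathrm{dom}(D)\to\mathrm{dom}(D')$ with $h(D)\subseteq D'$. It need not fix constants. By a *query* we mean a union of Boolean conjunctive queries.

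**Disjunctive Rules and Skolem Chase.** A *rule* is a constant-free and equality-free sentence

$$\varphi(\boldsymbol x,\boldsymbol y)\to\exists\boldsymbol z_1\psi_1(\boldsymbol x,\boldsymbol z_1)\vee\dots\vee\exists\boldsymbol z_m\psi_m(\boldsymbol x,\boldsymbol z_m),$$

where $\varphi$ and the $\psi_i$ are conjunctions of atoms and $\boldsymbol x$ lists the variables shared by the body and the head. The body may be empty. If $m=0$, the rule is a *constraint* and its head is written $\bot$. A *program* is a finite set of rules without existential variables. An *ontology* is a triple $O=(\Sigma,\mathcal D,\mathcal Q)$, where $\Sigma$ is a finite set of rules, and the *database schema* $\mathcal D$ and the *query schema* $\mathcal Q$ are disjoint. Symbols of $\mathcal D$ never occur in heads.

Each existential variable $z$ is replaced by a Skolem term $\mathsf f_z(\boldsymbol x)$. Given $D$, the *ground terms* are built from $\mathrm{dom}(D)$ and the Skolem symbols, and those that are not constants count as nulls. A *ground instance* of a rule substitutes ground terms for its universal variables. A set of facts *violates* a ground instance if it contains the body but none of the disjuncts. A *Herbrand model* of $D$ and $\Sigma$ is a set of ground facts that contains $D$ and violates no ground instance.

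A *branch* is a Herbrand model obtained from $D$ by a finite or infinite sequence of steps, each adding one disjunct of a currently violated ground instance. An ontology has *finite chase* if all branches are finite for all $\mathcal D$-databases.

To build a *chase tree*, enumerate the ground instances and always split on the first violated one. No instance is treated twice on a path. Hence each maximal path either ends at a violated constraint or yields a branch. By following the disjuncts that are true in a given Herbrand model, we see that *every Herbrand model contains a branch of this tree*. As is well known, $D\cup\Sigma$ entails a query iff every branch satisfies it.

**More Notations.** Let $[m]=\{1,\dots,m\}$. A database is *standard* if its domain is $[m]$ for some $m\ge0$. When a database $D$ is under discussion, $n$ denotes $\max\{2,|\mathrm{dom}(D)|\}$. A *time bound* is a nondecreasing time-constructible function $T$ with $T(n)\ge n$. A *slack function* is a computable, nondecreasing and unbounded function on the positive integers. We let $\exp_0(m)=m$ and $\exp_{k+1}(m)=2^{\exp_k(m)}$.

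## Truncatable Classes

We first extend the universal worldview mappings (UWMs) of Zhang, Zhang, and You (2015) to sets of models.

**Definition 1.** A *disjunctive UWM* over $(\mathcal D,\mathcal Q)$ maps each $\mathcal D$-database $D$ to a set $\Phi(D)$ of general $\mathcal Q$-instances whose constants lie in $\mathrm{dom}(D)$. For sets of instances, write $\mathcal X\preceq\mathcal Y$ if for every $Y\in\mathcal Y$ there is an $X\in\mathcal X$ with $X\to Y$. The sets are *equivalent* if $\mathcal X\preceq\mathcal Y\preceq\mathcal X$.

Equivalent sets give the same certain answers to all queries. Ordinary UWMs are the case where each $\Phi(D)$ is a singleton.

**Definition 2.** For $O=(\Sigma,\mathcal D,\mathcal Q)$, let $[\![O]\!](D)$ be the set of restrictions $I|_{\mathcal Q}$ of the branches $I$ for $D$. We say that $O$ *defines* $\Phi$ if $[\![O]\!](D)$ is equivalent to $\Phi(D)$ for all $D$. We call $O$ *$s$-truncatable* if, for all $D$, the restrictions of the branches with at most $s(n)$ facts form a set equivalent to $[\![O]\!](D)$. It is *polynomially truncatable* if this holds for some $s(n)=n^c$.

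Thus a reasoner for an $s$-truncatable ontology can discard every branch that grows beyond $s(n)$ facts without changing any answer.

*Remark* 1. Call an ontology *weakly acyclic* if its rules are weakly acyclic (Fagin et al. 2005) once disjunctions are read as conjunctions. The heights of the terms in its branches are then bounded independently of the database. So all its branches have polynomial size.

With disjunction, finite chase no longer implies bounded height.

**Example 1.** Let $\mathcal D=\{\mathsf P\}$ and consider the rules

$$\begin{aligned}
&\to\exists t\,\mathsf{Node}(t)\\
\mathsf{Node}(t)\wedge\mathsf P(x)&\to\mathsf{Keep}(t,x)\vee\mathsf{Miss}(t,x)\\
\mathsf{Miss}(t,x)&\to\exists u\,\mathsf{Next}(t,u)\wedge\mathsf{Node}(u)\wedge\mathsf{Must}(u,x)\\
\mathsf{Must}(t,x)\wedge\mathsf{Next}(t,u)&\to\mathsf{Must}(u,x)\\
\mathsf{Must}(t,x)\wedge\mathsf{Miss}(t,x)&\to\bot .
\end{aligned}$$

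No constant is missed twice along a $\mathsf{Next}$-path, so every branch is finite. Yet a database with $m$ constants has a branch containing a path of $m+1$ nodes. □

## Complexity

Now we identify the properties that a mapping must have in order to be definable.

**Definition 3.** A disjunctive UWM $\Phi$ is *monotone* if, for every database map $h$ from $D$ to $D'$ and every $Y\in\Phi(D')$, some $X\in\Phi(D)$ is mapped into $Y$ by an extension of $h$ to the nulls of $X$.

A nondeterministic Turing machine *generates* $\Phi$ *in time* $T$ if the following hold on every standard database $D$:

- All runs halt within $T(n)$ steps.
- Each accepting run outputs a finite general instance with constants from $\mathrm{dom}(D)$.
- The set of these outputs is equivalent to $\Phi(D)$.

We call $\Phi$ *computable* if it is generated within some time bound.

A monotone mapping is determined, up to equivalence, by its values on standard databases.

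**Proposition 1.** *Let $O$ be an ontology.*

1. *$[\![O]\!]$ is monotone.*
2. *If $O$ has finite chase, then $[\![O]\!]$ is computable.*
3. *If $O$ is $s$-truncatable for a time bound $s$, then $[\![O]\!]$ is generated in time $s^{O(1)}$.*

*Remark* 2. In the third case, the data complexity of query answering is in $\mathrm{coNTIME}(s^{O(1)})$. For polynomially truncatable ontologies it is in coNP.

## Expressiveness

In this section, we show that Proposition 1 has a converse everywhere above the polynomial level, and that the converse fails at that level.

**From Machines to Ontologies.** Our main theorem is as follows.

**Theorem 2.** *Let $T$ be a time bound and $\delta$ a slack function. Every monotone disjunctive UWM generated in time $T$ is defined by an ontology that has finite chase and is $n^{\delta(n)}T(n)^{O(1)}$-truncatable.*

The idea is to avoid ordering the database at all. The rules grow a chain of nulls, guess a database $B$ on the chain together with a map from $D$ to $B$, and run the machine on $B$. Monotonicity makes every such guess sound. The difficulty is that the rules do not know how long the chain must be, and a branch could extend it forever without committing to a guess.

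We therefore fix a sparse set of depths, called *checkpoints*, at which a guess is compulsory but may be partial. Each constant left out starts a new continuation of the chain, in which it may never be left out again. By the argument of Example 1, some guess is eventually total. A well-chosen branch reaches a total guess at depth $2T(n)$. It pays a factor of $n$ at each earlier checkpoint, and we arrange that there are at most $\delta(n)$ of those.

To run computations on a chain, we use a standard form of Fagin's theorem (1974); see also (Eiter, Gottlob, and Mannila 1997). On the set $[L]$, the *standard meanings* of $\mathsf{Pos},\mathsf{Min},\mathsf{Max},\mathsf{Succ}$ are $[L]$, $\{1\}$, $\{L\}$ and the successor relation.

**Proposition 3.** *Let $\mathcal S$ be a schema. Let $P$ be an NP set of pairs $(L,A)$, where $L\ge1$ is written in unary and $A$ is a set of $\mathcal S$-facts over $[L]$. There is a program $V_P$, with none of $\mathsf{Pos},\mathsf{Min},\mathsf{Max},\mathsf{Succ}$ in a head, such that $(L,A)\in P$ iff $V_P$ has a model over $[L]$ that gives these symbols their standard meanings and has $\mathcal S$-part $A$.*

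The *frame* $\Sigma_P$ is obtained as follows. Give every atom of $V_P$ a new first argument $t$, and add $\mathsf{Node}(t)$ to every body. Then add these rules, for $\mathsf S\in\{\mathsf{Pos},\mathsf{Min},\mathsf{Succ}\}$ and $\mathsf R\in\mathcal D$:

$$\begin{aligned}
&\to\exists t\,\mathsf{Node}(t)\wedge\mathsf{Min}(t,t)\\
\mathsf{Node}(t)&\to\mathsf{Pos}(t,t)\wedge\mathsf{Max}(t,t)\\
\mathsf{Next}(t,u)&\to\mathsf{Node}(u)\wedge\mathsf{Succ}(u,t,u)\\
\mathsf{Next}(t,u)\wedge\mathsf S(t,\boldsymbol p)&\to\mathsf S(u,\boldsymbol p)\\
\mathsf R(\boldsymbol x)&\to\textstyle\bigwedge_i\mathsf{Dom}(x_i).
\end{aligned}$$

Our remaining rules will derive $\mathsf{Next}(t,u)$ only for a node $t$ and an existential variable $u$. In every branch the nodes therefore form a tree, whose root has depth 1. The positions of a node $t$ of depth $L$ are the nodes on the path from the root to $t$, and we identify them with $[L]$.

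The $\mathcal S$-facts with first argument $t$ form a set $A_t$ over these positions, called the *record* of $t$. By Proposition 3, $(L,A_t)\in P$. Conversely, any choice of such records extends to a model of the frame with $L^{O(1)}$ facts for each node of depth $L$.

Now let $M$ generate $\Phi$ in time $T$. Choose checkpoints $K=\{\kappa_1<\kappa_2<\cdots\}$ such that

- (K1) membership of $L$ in $K$ is decidable in time polynomial in $L$;
- (K2) $\kappa_j\ge 2T(j+1)$;
- (K3) $\kappa_j>2T(m)$ whenever $\delta(m)<j$.

Conditions (K2) and (K3) impose a computable lower bound $g(j)$ on $\kappa_j$. Consider a machine whose $j$-th round computes $g(j)$ and then waits $g(j)$ steps. Letting $\kappa_j$ be the time at which that round ends gives all three conditions.

The schema $\mathcal S$ consists of nullary flags $\mathsf{Idle}$ and $\mathsf{Work}$ and a copy $\mathsf R^\circ$ of each $\mathsf R\in\mathcal D\cup\mathcal Q$. The copies describe a $\mathcal D$-database $B$ and a general $\mathcal Q$-instance $X$, where positions outside $\mathrm{dom}(B)$ are read as nulls. Let $(L,A)\in P$ iff exactly one flag holds and

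- if it is $\mathsf{Idle}$, then $L\notin K$;
- if it is $\mathsf{Work}$, then $B$ is standard and $X$ is, up to renaming nulls, the output of an accepting run of $M$ on $B$ with at most $L$ steps.

Clearly $P$ is in NP. The rule set $\Sigma$ consists of $\Sigma_P$ and three further groups of rules. The first group grows the tree:

$$\begin{aligned}
\mathsf{Idle}(t)&\to\exists u\,\mathsf{Next}(t,u)&&(1)\\
\mathsf{Work}(t)\wedge\mathsf{Dom}(x)&\to\mathsf{Seek}(t,x,t)\vee\mathsf{Miss}(t,x)&&(2)\\
\mathsf{Miss}(t,x)&\to\exists u\,\mathsf{Next}(t,u)\wedge\mathsf{Must}(u,x)&&(3)\\
\mathsf{Must}(t,x)\wedge\mathsf{Next}(t,u)&\to\mathsf{Must}(u,x)&&(4)\\
\mathsf{Must}(t,x)\wedge\mathsf{Miss}(t,x)&\to\bot&&(5)
\end{aligned}$$

The second group links each constant that is not missed to a position, and copies the facts of each $\mathsf R\in\mathcal D$:

$$\begin{aligned}
\mathsf{Seek}(t,x,p)\wedge\mathsf{Succ}(t,p',p)&\to\mathsf{Link}(t,x,p)\vee\mathsf{Seek}(t,x,p')&&(6)\\
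\mathsf{Seek}(t,x,p)\wedge\mathsf{Min}(t,p)&\to\mathsf{Link}(t,x,p)&&(7)\\
\mathsf R(\boldsymbol x)\wedge\textstyle\bigwedge_i\mathsf{Link}(t,x_i,p_i)&\to\mathsf R^\circ(t,\boldsymbol p)&&(8)
\end{aligned}$$

The third group copies the output back, for each $\mathsf R\in\mathcal Q$:

$$\begin{aligned}
\mathsf{Link}(t,x,p)&\to\mathsf{Rep}(t,x,p)&&(9)\\
\mathsf{Work}(t)\wedge\mathsf{Pos}(t,p)&\to\exists y\,\mathsf{Rep}(t,y,p)&&(10)\\
\mathsf R^\circ(t,\boldsymbol p)\wedge\textstyle\bigwedge_i\mathsf{Rep}(t,y_i,p_i)&\to\mathsf R(\boldsymbol y)&&(11)
\end{aligned}$$

The appendix verifies that $(\Sigma,\mathcal D,\mathcal Q)$ is as required.

**Capturing Nondeterministic Time.** Together with Proposition 1, this construction yields exact characterizations on unordered databases.

**Theorem 4.** *Let $\Phi$ be a disjunctive UWM.*

1. *$\Phi$ is defined by an ontology with finite chase iff it is monotone and computable.*
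2. *Let $T$ be a time bound with $T(n)\ge n^{\delta(n)}$ for some slack function $\delta$. Then $\Phi$ is defined by a $T^{O(1)}$-truncatable ontology iff it is monotone and generated in time $T^{O(1)}$. The ontology can be chosen to have finite chase.*
3. *Let $k\ge1$. Then $\Phi$ is defined by an ontology all of whose branches have at most $\exp_k(n^{O(1)})$ facts iff it is monotone and generated in time $\exp_k(n^{O(1)})$.*

*Remark* 3. Constraints are unnecessary in Theorem 2 if $\Phi(D)$ is never empty, as is the case for ordinary UWMs. We use a variant of the emergency brake of Krötzsch, Marx, and Rudolph (2019). Add a nullary disjunct $\mathsf{Bad}$ to every head. Then add rules that derive from $\mathsf{Bad}$ all $\mathcal Q$-facts over $\mathrm{dom}(D)$ and one null. The branches without $\mathsf{Bad}$ are the old ones. A branch with $\mathsf{Bad}$ is finite, since no old rule is violated once $\mathsf{Bad}$ is present, and every member of $\Phi(D)$ maps into it.

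**The Polynomial Level.** We next ask whether $\delta$ can be made constant. It is enough to look at the empty query schema. Let $\mathrm{Cons}(\Sigma)$ be the class of $\mathcal D$-databases that have a branch. Then $\Sigma$ is polynomially truncatable iff every member of $\mathrm{Cons}(\Sigma)$ has a branch of polynomial size.

A program has *width* $k$ if each rule has at most $k$ variables and each symbol has arity at most $k$. The number of symbols is not restricted. The classes $\mathrm{Cons}(\Pi)$ of programs $\Pi$ are those definable in monotone SNP without inequality; see (Feder and Vardi 2003; Bienvenu et al. 2014).

**Theorem 5.** *For a class $\mathcal K$ of $\mathcal D$-databases, the following are equivalent:*

1. *$\mathcal K=\mathrm{Cons}(\Sigma)$ for some polynomially truncatable $\Sigma$.*
2. *$\mathcal K=\mathrm{Cons}(\Sigma)$ for some polynomially truncatable $\Sigma$ with finite chase.*
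3. *$\mathcal K$ is in NP, and $\mathcal K=\bigcap_j\mathrm{Cons}(\Pi_j)$ for some $k$ and some computable sequence $\Pi_1,\Pi_2,\dots$ of programs of width $k$.*

*Proof.* (Sketch) Assume 1. Replace every constant by many copies, take a small model, and keep one random copy of each constant. Every surviving fact mentions boundedly many constants, however high its terms are. Such facts can be flattened into atoms of bounded arity, which gives 3. For the step from 3 to 2, we run the programs $\Pi_j$ at the checkpoints, so that the chain no longer has to split. □

The width condition does not follow from membership in NP, or even in PTIME.

**Theorem 6.** *There is a class $\mathcal K^*$ in PTIME, containing every database that has a database map into one of its members, such that $\mathcal K^*\ne\mathrm{Cons}(\Sigma)$ for every polynomially truncatable $\Sigma$. Consequently, some monotone ordinary UWM is computable in deterministic polynomial time but is defined by no polynomially truncatable ontology.*

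*Proof.* (Sketch) We use joins of $2k+1$ relations with one attribute for each set of $k+1$ relations, a variant of an example of Grohe and Marx (2014). Their fractional edge cover number is below 2, so emptiness is decidable in polynomial time uniformly in $k$. However, no $k$ tuples cover all attributes. A structural Ramsey theorem then shows that a program of width $k$ that accepts all empty joins also accepts a nonempty one. □

So the slack function in Theorem 2 is necessary. Still, the polynomial level is already richer than weak acyclicity.

**Proposition 7.** *Some class satisfying the conditions of Theorem 5 differs from $\mathrm{Cons}(\Sigma)$ for every $\Sigma$ whose branches have uniformly bounded height, and in particular for every weakly acyclic $\Sigma$.*

## Concluding Remarks

We have characterized the disjunctive ontologies with finite Skolem chase, and related the size of the branches they need to nondeterministic time. For monotone mappings, giving up order and negation costs a factor $n^{\delta(n)}$ beyond a polynomial overhead. The exponent may grow as slowly as any slack function, but in general it must grow.

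Two questions remain open here. First, our lower bound relies on a Skolem term recording the constants from which it was built. We do not know whether polynomial size suffices for all monotone mappings generated in polynomial time when witnesses may be shared, as in the standard chase. Second, the truncatable classes are defined semantically, and it would be useful to find natural syntactic conditions that guarantee a given bound.

# Appendix: Detailed Proofs

## Proof of Proposition 1

*Proof.* For item 1, let $h$ be a database map from $D$ to $D'$ and let $I'$ be a branch for $D'$. Extend $h$ to ground terms by $h(\mathsf f(\boldsymbol t))=\mathsf f(h(\boldsymbol t))$. As $h$ sends ground instances to ground instances, $h^{-1}(I')$ is a Herbrand model for $D$. It contains a branch $I$, and $h$ maps $I|_{\mathcal Q}$ into $I'|_{\mathcal Q}$.

For item 2, an infinite path in the chase tree would yield an infinite branch. So the tree is finite by König's lemma, and it can be computed. Every branch contains one from the tree, so it suffices to output the restrictions of the latter. There are finitely many standard databases for each $n$. The running time is thus bounded by a computable function, and hence by a time bound.

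For item 3, guess a sequence of chase steps producing at most $s(n)$ facts, storing terms with shared subterms. Check that no ground instance is violated, and output the restriction to $\mathcal Q$. Since $\Sigma$ is fixed, this takes time $s(n)^{O(1)}$. □

## Proof of Theorem 2

*Proof.* Let $\Sigma$ be the rule set constructed after the theorem, and fix $D$. We prove three claims.

**Claim 1.** *In every branch, the tree has depth at most $\kappa_{n+1}$ and at most $n^n$ leaves. In particular, the branch is finite.*

*Proof.* Every node is idle or working, but not both. An idle node has one child, created by (1). A working node has one child for each constant it misses, created by (3). By (4) and (5), the edges of a path that are created by (3) belong to distinct constants. So at most $n$ edges of a path leave working nodes. Every node whose depth is in $K$ is working, and both bounds follow. The only other nulls are those of (10), one for each working node and position. □

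**Claim 2.** *For every branch $I$, there is a $Y\in\Phi(D)$ with $Y\to I|_{\mathcal Q}$.*

*Proof.* By Claim 1 the tree has a leaf $t$. It is working and misses no constant. Let $B$ and $X$ be given by its record. By (2), (6) and (7), each $a\in\mathrm{dom}(D)$ has a position $h(a)$ with $\mathsf{Link}(t,a,h(a))\in I$. By (8), $h$ is a database map from $D$ to $B$.

As $X$ is an output of $M$ on $B$, some member of $\Phi(B)$ is homomorphic to $X$. By monotonicity, there are then $Y\in\Phi(D)$ and an extension $h'$ of $h$ with $h'(Y)\subseteq X$. Let $g$ fix the constants and send each null $y$ of $Y$ to the null created by (10) for $t$ and $h'(y)$. By (9) and (10), $\mathsf{Rep}(t,g(y),h'(y))\in I$ for every term $y$ of $Y$. Hence $g(Y)\subseteq I$ by (11). □

**Claim 3.** *For every $Y\in\Phi(D)$, there is a branch $I$ with at most $n^{\delta(n)}T(n)^{O(1)}$ facts such that $I|_{\mathcal Q}\to Y$.*

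*Proof.* It suffices to construct a Herbrand model with these properties.

Let $S\subseteq\mathrm{dom}(D)$, and let $D_S$ consist of the facts of $D$ over $S$. Choose a bijection $h:S\to[|S|]$ such that $B=h(D_S)$ is standard. The restriction of $h^{-1}$ to $\mathrm{dom}(B)$ is a database map from $B$ to $D$. By monotonicity and the choice of $M$, it has an extension $e$ that maps some output $X$ of $M$ on $B$ into $Y$.

A node $t$ of depth at least $2T(\max\{2,|S|\})$ can *serve* $S$, in the following sense:

- Its record consists of $\mathsf{Work}$, $B$ and $X$, with the nulls of $X$ placed at positions greater than $|S|$.
- For $a\in S$, we include $\mathsf{Link}(t,a,h(a))$, and $\mathsf{Seek}(t,a,p)$ for all positions $p\ge h(a)$.
- For $a\in\mathrm{dom}(D)\setminus S$, we include $\mathsf{Miss}(t,a)$.
- We include the facts demanded by (9)–(11).

This record is allowed by $P$, and rules (2) and (6)–(11) hold at $t$.

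Now build the tree from the root, adding the children and $\mathsf{Must}$-facts demanded by (1), (3) and (4):

- A node of depth $L<2T(n)$ with $L\notin K$ has the record $\{\mathsf{Idle}\}$.
- A node of depth $\kappa_j<2T(n)$ serves the set of its $\mathsf{Must}$-constants. There are $j-1$ of them, so this is possible by (K2).
- A node of depth $2T(n)$ serves $\mathrm{dom}(D)$, and so has no children.

No node misses one of its $\mathsf{Must}$-constants, so (5) holds. Adding $D$ and completing the records to a model of the frame gives a Herbrand model $I$.

By (K3), at most $\delta(n)$ checkpoints lie below $2T(n)$. The tree splits only at these depths, into at most $n$ children. It thus has at most $2T(n)\,n^{\delta(n)}$ nodes, each contributing $T(n)^{O(1)}$ facts.

Finally, consider a working node $t$ with its associated $h,B,X,e$. For each position $p$ occurring in $X$, send the null created by (10) for $t$ and $p$ to $e(p)$. If a constant $a$ is linked to such a position $p$, then $p\le|S|$. So $p$ is not a null of $X$, and $e(p)=a$. Therefore the $\mathcal Q$-facts contributed by $t$ are mapped into $e(X)\subseteq Y$, with constants fixed. The $\mathcal Q$-facts of different nodes share no nulls, so $I|_{\mathcal Q}\to Y$. □

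Let $\mathcal X$ be the set of restrictions of the branches within the bound of Claim 3. Claims 3 and 2 give $\mathcal X\preceq\Phi(D)\preceq[\![O]\!](D)$. Also $[\![O]\!](D)\preceq\mathcal X$, because $\mathcal X\subseteq[\![O]\!](D)$. The three sets are thus equivalent, and the chase is finite by Claim 1. □

## Proof of Proposition 3

*Proof.* By Fagin's theorem, an existential second-order sentence defines $P$ on successor structures. Introduce a quantified relation for each first-order subformula. The resulting conditions are universal, except for some of the form $\mathsf R(\boldsymbol x)\to\exists y\,\mathsf S(\boldsymbol x,y)$. Using a new symbol $\mathsf W$, replace each of these by

$$\begin{aligned}
\mathsf R(\boldsymbol x)\wedge\mathsf{Max}(y)&\to\mathsf W(\boldsymbol x,y)\\
\mathsf W(\boldsymbol x,y)\wedge\mathsf{Succ}(y',y)&\to\mathsf S(\boldsymbol x,y)\vee\mathsf W(\boldsymbol x,y')\\
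\mathsf W(\boldsymbol x,y)\wedge\mathsf{Min}(y)&\to\mathsf S(\boldsymbol x,y).
\end{aligned}$$

Write all conditions as clauses, and read each clause as a rule with $\mathsf{Pos}(x)$ in the body for each of its variables $x$.

It remains to replace equality, $\mathsf{Min}$, $\mathsf{Max}$ and $\mathsf{Succ}$ in these clauses by fresh copies. Each of these relations, and also its complement, is definable in Datalog using the transitive closure of $\mathsf{Succ}$. Add rules that derive each copy on the relation, and constraints that forbid it on the complement. □

## Proof of Theorem 4

*Proof.* All "only if" directions follow from Proposition 1. The "if" directions of items 1 and 2 follow from Theorem 2.

For item 3, take $T(n)=\exp_k(n^c)$ and $\kappa_j=2T(j+1)$, so that (K1) and (K2) hold. Condition (K3) was used only for the size estimate in Claim 3, so the ontology still defines $\Phi$. By Claim 1, every branch has at most $n^n\,T(n+2)^{O(1)}\le\exp_k(n^{O(1)})$ facts. □

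## Proof of Theorem 5

*Proof.* By Proposition 1, a database that has a database map into a member of $\mathrm{Cons}(\Sigma)$ is itself a member. Item 2 trivially implies item 1.

**From 1 to 3.** Let $\Sigma$ be $n^c$-truncatable, where $c$ is at least the maximum arity in $\mathcal D$. Then $\mathcal K$ is in NP by Proposition 1. Call a fact *narrow* if at most $c$ distinct constants occur in it, counting those inside Skolem terms. Define

$$D[m]=\{\mathsf R((a_1,i_1),\dots,(a_r,i_r)):\mathsf R(a_1,\dots,a_r)\in D,\ i_1,\dots,i_r\in[m]\}.$$

The projection is a database map from $D[m]$ to $D$. So $D\in\mathcal K$ implies $D[m]\in\mathcal K$.

**Claim 4.** *Every $D\in\mathcal K$ has a Herbrand model consisting of narrow facts.*

*Proof.* Let $m>n^c$, and let $I$ be a Herbrand model for $D[m]$ with at most $(mn)^c$ facts. Choose $i_a\in[m]$ uniformly and independently for each $a\in\mathrm{dom}(D)$. Keep the facts of $I$ all of whose constants have the form $(a,i_a)$.

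The head of a ground instance contains no constant absent from its body. So the facts kept form a Herbrand model for a copy of $D$. A fact that is not narrow is kept with probability at most $m^{-(c+1)}$. The expected number of such facts is at most $n^c/m<1$, so some choice keeps none. □

We now flatten narrow facts, in the spirit of (Krötzsch and Rudolph 2011) and of Theorem 8 in (Zhang, Zhang, and You 2015). For a narrow fact $\alpha$ with constants $i_1<\dots<i_r$ from $[j]$, let $\alpha^\flat$ be the atom $\mathsf P_\alpha(z_{i_1},\dots,z_{i_r})$, where $\mathsf P_\alpha$ is a new symbol. The program $\Pi_j$ has two kinds of rules:

- For each $\mathcal D$-fact $\alpha=\mathsf R(i_1,\dots,i_r)$ over $[j]$, it has the rule $\mathsf R(z_{i_1},\dots,z_{i_r})\to\alpha^\flat$.
- Take any ground instance of $\Sigma$ over $[j]$ whose body consists of narrow facts with terms of height at most $j$. Delete the disjuncts containing a fact that is not narrow, and replace each remaining fact $\alpha$ by $\alpha^\flat$.

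The program $\Pi_j$ is finite and computable from $j$. Its width is at most $cb$, where $b\ge1$ bounds the number of atoms in a body of $\Sigma$.

Let $D\in\mathcal K$, and let $I$ be a narrow Herbrand model for $D[j]$. Declare $\mathsf P_\alpha(a_{i_1},\dots,a_{i_r})$ true iff the substitution $i\mapsto(a_i,i)$ turns $\alpha$ into a fact of $I$. Rules of the first kind hold because $D[j]\subseteq I$. If the body of a rule of the second kind is true, then the substitution sends some disjunct of the original ground instance into $I$. The substitution is injective, so the facts of this disjunct are narrow, and the disjunct was not deleted. Hence $D\in\mathrm{Cons}(\Pi_j)$.

Now let $D\notin\mathcal K$ be standard. By propositional compactness, $D$ is inconsistent with finitely many ground instances. Let $j\ge n$ bound the heights of their terms. Suppose $J$ is a model of $D$ and $\Pi_j$. Take the narrow facts $\alpha$ over $\mathrm{dom}(D)$ for which $\alpha^\flat$ holds in $J$ under $z_i\mapsto i$. They include $D$ and violate none of those ground instances, a contradiction. This proves item 3.

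**From 3 to 2.** If $\mathcal K$ is empty, use the rule $\to\bot$. Otherwise $\mathcal K$ contains the empty database. We may assume that $k$ bounds the arities in $\mathcal D$.

Since $\mathcal K$ is decidable, we can effectively replace each $\Pi_j$ by a finite union of the given programs, with auxiliary symbols renamed apart, so that

$$\text{every member of }\mathrm{Cons}(\Pi_j)\text{ with at most }j\text{ constants is in }\mathcal K.\tag{$*$}$$

For a database $B$, let $\Gamma_B$ consist of the rules $\mathsf R(\boldsymbol x)\to\bigvee_{b\in\mathrm{dom}(B)}\mathsf C_b(x_i)$ for all $\mathsf R\in\mathcal D$ and all $i$, and the constraints $\mathsf R(\boldsymbol x)\wedge\bigwedge_i\mathsf C_{b_i}(x_i)\to\bot$ for all facts $\mathsf R(\boldsymbol b)\notin B$ over $\mathrm{dom}(B)$. This program has width $k$ and polynomial size. It is consistent with exactly the databases that have a database map into $B$.

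We use a frame whose records encode programs of width $k$. Each rule is written as a clause over $z_1,\dots,z_k$, with one literal per position, followed by an end marker. The encoding uses these facts:

- $\mathsf{Begin}(q)$ and $\mathsf{End}(q)$ identify the first position and the end marker of a clause.
- For $\iota\in[k]^r$ with $0\le r\le k$, the fact $\mathsf{Plus}_\iota(q,p)$ says that position $q$ holds the $p$-th auxiliary symbol applied to $\boldsymbol z_\iota=(z_{\iota_1},\dots,z_{\iota_r})$. The fact $\mathsf{Minus}_\iota(q,p)$ says that it holds the negation of this atom.
- For a $\mathcal D$-atom $\alpha$ over $z_1,\dots,z_k$, the fact $\mathsf{Minus}_\alpha(q)$ says that position $q$ holds $\neg\alpha$.

Consider a machine whose $j$-th round computes and writes out the encoding of $\Pi_j$, and let $\kappa_j$ be the time at which that round ends. Let $(L,A)\in P$ iff $A$ encodes a program $\Pi$ and contains exactly one of three flags, subject to the following conditions:

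- For $\mathsf{Idle}$, the number $L$ is none of the $\kappa_j$, and $\Pi$ is empty.
- For $\mathsf{Test}$, we have $L=\kappa_j$ and $\Pi=\Pi_j$ for some $j$.
- For $\mathsf{Stop}$, we have $\Pi=\Gamma_B$ for some standard $B\in\mathcal K$ with at most $L$ constants.

As $\mathcal K$ is in NP, so is $P$. To $\Sigma_P$ we add rules that guess an order with ties, as in (Bourgaux et al. 2021). Here $\mathsf R'$ is a new symbol for each $\mathsf R\in\mathcal D$:

$$\begin{aligned}
\mathsf{Dom}(x)\wedge\mathsf{Dom}(y)&\to\mathsf{Eq}(x,y)\vee\mathsf{Lt}(x,y)\vee\mathsf{Lt}(y,x)\\
\mathsf{Lt}(x,y)\wedge\mathsf{Lt}(y,z)&\to\mathsf{Lt}(x,z)\\
\mathsf{Lt}(x,x)&\to\bot\\
\mathsf R(\boldsymbol x)\wedge\textstyle\bigwedge_i\mathsf{Eq}(x_i,y_i)&\to\mathsf R'(\boldsymbol y).
\end{aligned}$$

The next rules use this order to limit the number of tests:

$$\begin{aligned}
\mathsf{Min}(t,t)\wedge\mathsf{Dom}(x)&\to\mathsf{Alive}(t,x)\\
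\mathsf{Idle}(t)&\to\exists u\,\mathsf{Next}(t,u)\\
\mathsf{Idle}(t)\wedge\mathsf{Alive}(t,x)\wedge\mathsf{Next}(t,u)&\to\mathsf{Alive}(u,x)\\
\mathsf{Test}(t)\wedge\mathsf{Alive}(t,x)\wedge\mathsf{Lt}(x,y)&\to\exists u\,\mathsf{Next}(t,u)\\
\mathsf{Test}(t)\wedge\mathsf{Alive}(t,x)\wedge\mathsf{Lt}(x,y)\wedge\mathsf{Next}(t,u)&\to\mathsf{Alive}(u,y).
\end{aligned}$$

The last rules interpret the encoded program. Here $\alpha'$ is $\alpha$ with its symbol primed, and $r$ is the length of $\iota$:

$$\begin{aligned}
\mathsf{Begin}(t,q)\wedge\textstyle\bigwedge_i\mathsf{Dom}(z_i)&\to\mathsf{Try}(t,q,\boldsymbol z)\\
\mathsf{Try}(t,q,\boldsymbol z)\wedge\mathsf{Succ}(t,q,q')&\to\mathsf{Sat}(t,q,\boldsymbol z)\vee\mathsf{Try}(t,q',\boldsymbol z)\\
\mathsf{Try}(t,q,\boldsymbol z)\wedge\mathsf{End}(t,q)&\to\bot\\
\mathsf{Sat}(t,q,\boldsymbol z)\wedge\mathsf{Plus}_\iota(t,q,p)&\to\mathsf{True}_r(t,p,\boldsymbol z_\iota)\\
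\mathsf{Sat}(t,q,\boldsymbol z)\wedge\mathsf{Minus}_\iota(t,q,p)\wedge\mathsf{True}_r(t,p,\boldsymbol z_\iota)&\to\bot\\
\mathsf{Sat}(t,q,\boldsymbol z)\wedge\mathsf{Minus}_\alpha(t,q)\wedge\alpha'&\to\bot.
\end{aligned}$$

On the empty database, a branch exists and all nodes have depth at most $\kappa_1$. So let $D$ be nonempty, and let $D'$ be the database described by the primed facts. The interpreter selects a true literal for each clause and each assignment. It can therefore be satisfied at a node iff $D'$ is consistent with the program of that node.

Consider any branch. Its nodes form a path, since both rules that create children have $t$ as their only Skolem argument. The relation $\mathsf{Lt}$ is a strict partial order. Hence $\mathsf{Eq}$ is reflexive and $D\subseteq D'$. Let $m$ be the largest number of elements in an $\mathsf{Lt}$-chain.

By induction, the constants alive at depth $\kappa_j$ are exactly the last elements of chains with $j$ elements. A testing node of that depth thus has a child iff $j<m$. So the branch is finite, and its path ends in one of two ways.

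- *It ends at a stopping node.* Then $D\subseteq D'$ maps into some $B\in\mathcal K$, and so $D\in\mathcal K$.
- *It ends at a testing node of depth $\kappa_m$.* Then $D'\in\mathrm{Cons}(\Pi_m)$. Define the rank of a constant as the largest size of a chain ending in it. Choose one constant of each rank, and let $\rho$ send every constant to the chosen one of its rank. Neither $\mathsf{Lt}(a,\rho(a))$ nor its converse holds, so $\mathsf{Eq}(a,\rho(a))$ does. Hence $\rho(D)\subseteq D'$. By $(*)$ we get $\rho(D)\in\mathcal K$, and so $D\in\mathcal K$.

Conversely, let $D\in\mathcal K$ be standard. Take $\mathsf{Eq}$ to be the identity and $\mathsf{Lt}$ a linear order, so that $D'=D$. Let $L_0=n^{O(1)}$ be large enough to encode $\Gamma_D$. Use idle and testing nodes at depths less than $L_0$. All tests can be satisfied because $D\in\mathcal K$. If the path reaches depth $L_0$, use a stopping node with program $\Gamma_D$ there. This gives a Herbrand model of polynomial size, which proves item 2. □

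## Proof of Theorem 6

We use two published results.

*Shearer's inequality* (Chung et al. 1986). Let $J$ be a finite set of tuples over a finite set of attributes. Suppose each attribute belongs to at least $r$ of the attribute sets $E_1,\dots,E_m$. Then $|J|^r\le\prod_i|\pi_{E_i}(J)|$, where $\pi_E$ denotes projection.

*The Nešetřil–Rödl theorem* (1977; 1983). Fix a finite relational signature. Call a structure *irreducible* if any two distinct vertices occur together in some tuple. Let $\mathcal E$ be a set of finite irreducible structures. Let $\mathcal G$ be the class of finite linearly ordered structures that, ignoring the order, contain no induced copy of a member of $\mathcal E$. An *embedding* is an order-preserving isomorphism onto an induced substructure. For all $A,G_0\in\mathcal G$ and $r\ge1$, there is a $G\in\mathcal G$ with the following property. For every $r$-colouring of the embeddings of $A$ into $G$, there is an embedding $g$ of $G_0$ into $G$ such that $g\circ e$ has the same colour for all embeddings $e$ of $A$ into $G_0$.

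By iteration, the theorem holds for finitely many structures $A$ at once. Using it to make an expansion uniform is a standard technique; see, e.g., (Bodirsky, Pinsker, and Tsankov 2013).

*Proof.* Let $\mathcal D$ consist of unary $\mathsf{Zero}$, binary $\mathsf{Step}$ and $\mathsf{Kind}$, and ternary $\mathsf{Val}$. A constant $a$ has *label* $\ell$ if there is a $\mathsf{Step}$-walk of length $\ell$ from a $\mathsf{Zero}$-constant to $a$. A constant $t$ has *kind* $\ell$ if $\mathsf{Kind}(t,a)$ holds for some $a$ with label $\ell$.

For $k\ge1$, let $\mathcal A_k$ be the family of $(k+1)$-element subsets of $[2k+1]$. For $S\in\mathcal A_k$, put $\#S=\sum_{i\in S}2^i$. Let $\sim_S$ be the least equivalence relation on $\mathrm{dom}(D)$ that relates $t$ and $v$ whenever $\mathsf{Val}(t,a,v)$ holds for some $a$ with label $\#S$.

A *$k$-pattern* consists of constants $t_1,\dots,t_{2k+1}$ such that $t_i$ has kind $4^k+i$, and $t_i\sim_S t_{i'}$ whenever $i,i'\in S\in\mathcal A_k$. Let $\mathcal K^*$ consist of the databases in which $\mathsf{Step}$ has no directed cycle and there is no $k$-pattern for any $k$. Database maps preserve closed walks and patterns, so $\mathcal K^*$ has the stated closure property.

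**Claim 5.** *$\mathcal K^*$ is in PTIME.*

*Proof.* If $\mathsf{Step}$ is acyclic, all labels are below $n$. So only those $k$ with $4^k<n$ matter, and then $|\mathcal A_k|\le2n$. Regard the members of $\mathcal A_k$ as attributes. Let $R_i$ contain, for each $t$ of kind $4^k+i$, the tuple of its $\sim_S$-classes for $S\ni i$. Then $|R_i|\le n$, and a $k$-pattern exists iff the natural join of the $R_i$ is nonempty.

We apply the algorithm of Grohe and Marx (2014). Order the attributes. Let $J_m$ consist of the assignments to the first $m$ attributes that agree, for each $i$, with some tuple of $R_i$ on their common attributes. Each attribute belongs to $k+1$ relations, so Shearer's inequality gives $|J_m|^{k+1}\le n^{2k+1}$. Thus $|J_m|\le n^2$. The set $J_{m+1}$ is computed by trying at most $n$ extensions of each member of $J_m$. The last of these sets is the join. □

**Claim 6.** *For every $k\ge1$, there is a database outside $\mathcal K^*$ that is consistent with every program $\Pi$ of width $k$ satisfying $\mathcal K^*\subseteq\mathrm{Cons}(\Pi)$.*

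*Proof.* Consider structures with relations $H_1,\dots,H_{2k+1}$, where the coordinates of $H_i$ are indexed by the sets $S\in\mathcal A_k$ containing $i$. Let $F$ have vertex set $\mathcal A_k$, ordered arbitrarily, and let $H_i^F$ consist of the single tuple $(S)_{S\ni i}$.

Any two members of $\mathcal A_k$ intersect. So $F$ is irreducible, and so is every structure onto whose vertices $F$ maps homomorphically. The Nešetřil–Rödl theorem therefore applies to the class $\mathcal G$ of finite ordered structures that admit no homomorphism from $F$, ignoring the order.

For a structure $G$, let $C(G)$ consist of fixed constants $a_0,\dots,a_{4^{k+1}}$, the vertices of $G$, and the pairs $(i,\boldsymbol v)$ with $\boldsymbol v\in H_i^G$. The database $\mathrm{db}(G)$ consists of $\mathsf{Zero}(a_0)$, all facts $\mathsf{Step}(a_\ell,a_{\ell+1})$, and the facts

$$\mathsf{Kind}((i,\boldsymbol v),a_{4^k+i})\qquad\text{and}\qquad\mathsf{Val}((i,\boldsymbol v),a_{\#S},v_S)\quad\text{for }S\ni i.$$

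An embedding of $G$ into $G'$ induces a function from $C(G)$ to $C(G')$ that maps $\mathrm{db}(G)$ into $\mathrm{db}(G')$.

For $i,i'\in S$, we have $(i,\boldsymbol v)\sim_S(i',\boldsymbol v')$ iff $v_S=v'_S$. So $\mathrm{db}(G)$ has a $k$-pattern iff $F$ maps homomorphically to $G$. Its kinds rule out $k'$-patterns for $k'\ne k$. Hence $\mathrm{db}(F)\notin\mathcal K^*$, while $\mathrm{db}(G)\in\mathcal K^*$ for all $G\in\mathcal G$. We show that $\mathrm{db}(F)$ is consistent with $\Pi$.

For a proper subset $U$ of $\mathcal A_k$, some $H_i$ is empty in the induced substructure $F[U]$, so $F[U]\in\mathcal G$. Let $G_0$ be the ordered disjoint union of all these $F[U]$, and let $e_U$ embed $F[U]$ as its own summand. A homomorphic image of the irreducible structure $F$ would lie in one summand, so $G_0\in\mathcal G$.

Given $G\in\mathcal G$ and a model $J$ of $\mathrm{db}(G)$ and $\Pi$, colour each embedding $e$ of $F[U]$ into $G$ by

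$$\{\alpha:\alpha\text{ is a fact over }C(F[U])\text{ and }e(\alpha)\in J\}.$$

Only symbols of $\Pi$ and $\mathcal D$ are considered, so the number of colours is bounded independently of $G$. Choose $G$ by the Nešetřil–Rödl theorem for $G_0$, all the $F[U]$, and this number of colours. A model $J$ exists because $\mathrm{db}(G)\in\mathcal K^*$. Let $g$ be the embedding of $G_0$ that the theorem provides.

The *support* of a set of constants from $C(F)$ consists of the vertices among them and the vertices in the tuples among them. The support of at most $k$ constants is a proper subset of $\mathcal A_k$. Indeed, it is covered by the tuples of at most $k$ relations $H_i$, and some $(k+1)$-element set avoids their indices.

Let $J^*$ consist of the facts $\alpha$ over $C(F)$ whose support $U$ is proper and for which $g(e_U(\alpha))\in J$. If $U\subseteq U'\subsetneq\mathcal A_k$, then $e_U$ and the restriction of $e_{U'}$ both embed $F[U]$ into $G_0$. By the choice of $g$, every fact $\alpha$ with support contained in $U'$ thus satisfies

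$$\alpha\in J^*\iff g(e_{U'}(\alpha))\in J.$$

A ground instance of a rule of $\Pi$ has at most $k$ constants, so their support $U'$ is proper. If $J^*$ violated this instance, then $J$ would violate its image under $g\circ e_{U'}$. Each fact of $\mathrm{db}(F)$ has its support inside a single tuple and is mapped into $\mathrm{db}(G)$, so it belongs to $J^*$. Thus $J^*$ is a model of $\mathrm{db}(F)$ and $\Pi$. □

By Claim 6, $\mathcal K^*$ fails item 3 of Theorem 5. This proves the first assertion.

For the second, let $\Phi$ map $D$ to the empty instance if $D\in\mathcal K^*$, and otherwise to the instance consisting of a nullary fact $\mathsf{Goal}$. This UWM is monotone and computable in polynomial time. Suppose a polynomially truncatable ontology defined it. Adding $\mathsf{Goal}\to\bot$ would give a polynomially truncatable $\Sigma$ with $\mathrm{Cons}(\Sigma)=\mathcal K^*$, a contradiction. □

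## Proof of Proposition 7

*Proof.* Let $\mathcal D$ consist of unary $\mathsf{Zero}$ and $\mathsf{Mark}$ and binary $\mathsf{Step}$ and $\mathsf{Edge}$, with labels defined as above. Let $\mathcal K$ contain $D$ iff, for every label $\ell$ of a marked constant, the $\mathsf{Edge}$-graph has a proper colouring with $\exp_\ell(1)$ colours.

Only the least such $\ell$ matters, and a colouring never needs more than $n$ colours. So $\mathcal K$ is in NP. For each $\ell$, the condition is expressed by a program of width 2 that is computable from $\ell$. Hence $\mathcal K$ satisfies the conditions of Theorem 5.

Suppose $\mathcal K=\mathrm{Cons}(\Sigma)$, where all terms in all branches have height at most $d$. There is a $k\ge2$ such that every ground instance whose body has height at most $d$ contains at most $k$ constants. Let $D_{\ell,N}$ consist of a $\mathsf{Step}$-path of length $\ell$ from a $\mathsf{Zero}$-constant to a marked constant, and a loop-free $\mathsf{Edge}$-clique on $N$ further vertices. Order these vertices arbitrarily. Let $N=\exp_\ell(1)$, and let $I$ be a branch for $D_{\ell,N}$.

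For $j\le k$, colour each increasing $j$-tuple of clique vertices by the set of facts of $I$ over these vertices and the path, with the vertices renamed to $1,\dots,j$. There are $2^{\ell^{O(1)}}$ colours. For fixed $k$, the bound in Ramsey's theorem is an elementary function of the number of colours. So, for large $\ell$, there is a set $W$ of $k$ vertices on which the colour depends only on $j$.

Define $I'$ over $D_{\ell,N+1}$ as follows. It contains a fact iff the fact mentions at most $k$ clique vertices, and an order-preserving injection of these vertices into $W$ turns it into a fact of $I$. By the choice of $W$, it does not matter which injection is used.

The set $I'$ contains $D_{\ell,N+1}$. A ground instance whose body lies in $I'$ has at most $k$ constants, so its clique vertices can be moved into $W$ by one such injection. Some disjunct of the moved instance lies in $I$, and the corresponding disjunct of the original lies in $I'$. Thus $D_{\ell,N+1}$ is consistent with $\Sigma$, although it is not in $\mathcal K$. This is a contradiction. □
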